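# HOW FAR CAN A BOUND IMPROVING SEQUENCE GO WHEN THE OBJECTIVE HAS TIES?

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

The convergence of the bound improving sequence algorithm rests on an assumption about level sets, which Bárcia and Coelho (1987) enforce by making all objective values distinct. We ask how much of the duality gap can be closed when the objective takes at most $W$ values. For separable problems in $n$ variables whose constraints are monotone, or can be met with slack proportional to $n$, the whole sequence gains $O(\log W\,\log(2+n/\log W))$ times the largest cost range of one variable. For binary problems with a linear objective, convex constraints and proportional slack, the factor becomes $O(\log W\log\log W)$, and a gain of order $\log W$ does occur. The second bound follows from a geometric theorem: if a linear function takes $W$ values on $\{0,1\}^n$, every point of the unit cube is within $\ell_1$ distance $O(\log W\log\log W)$ of the convex hull of a single level set.

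## 1. INTRODUCTION

This paper studies the limit of the bound improving sequence algorithm (Bárcia, 1985; Bárcia and Coelho, 1987) as a function of the number $W$ of objective values. Dynamic programming solves the knapsack subproblems of the algorithm quickly when $W$ is small. The convergence condition proposed for binary problems, however, is $W=2^n$. It is natural to hope that a much coarser perturbation of the costs would suffice.

We show that it does not, for separable problems under a monotonicity or slack condition and for convex binary problems under a slack condition. Measure the objective so that one variable can change it by at most one unit. Then a duality gap of order $n$ can be closed only if $W$ is exponential in $n$. If $W$ is polynomial in $n$, all the iterations together gain $O(\log^2 n)$ units in the separable case and $O(\log n\log\log n)$ units in the convex binary case. None of these estimates depends on the number of constraints.

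Section 2 reviews related work, identifies the limit and bounds it for separable nonlinear problems. Section 3 proves our main result, a dimension-free theorem on convex hulls of level sets (Theorem 8), and applies it to the variable splitting algorithm for binary quadratic constrained problems. Section 4 states what remains open.

## 2. THE LIMIT OF THE SEQUENCE FOR SEPARABLE NONLINEAR PROBLEMS

The bound improving sequence algorithm (BISA) was introduced for linear problems in Bárcia (1985) and extended to nonlinear ones in Bárcia and Coelho (1987). As we recall below, it is stopped by any level set that contains a mixture of points satisfying the constraints on average. We must therefore find out how closely prescribed marginal distributions can be matched by a random point whose cost is *exactly constant*.

Marginals that can be matched without error are called jointly mixable; see Wang (2015). The Shapley–Folkman estimate of Aubin and Ekeland (1976) also measures how far a sum of sets is from being convex, but it preserves the cost only on average.

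Two estimates for our question follow from known arguments.

The first is to condition independent variables on their most probable cost. By Pinsker's inequality, this changes the marginals by $O(\sqrt{n\log W})$ in total.

The second applies to binary variables whose means have a common denominator $k$. One repeatedly extracts $k$ disjoint sets of equal cost. For $k=2$ these are supplied by the pigeonhole principle, and in general by sunflowers, as in Erdős and Sárközy (1992). With the sunflower theorem of Bucić, He and Lee (2026), this gives an error of $O(k^4\log W)$. For fixed $k$ that is better than our Theorem 8 by the factor $\log\log W$. Solutions of continuous relaxations, however, may have very large denominators or be irrational. Our estimates hold for all marginals, and we know of no earlier one of this kind that is polylogarithmic in $W$.

Let $X$ be finite, and consider a feasible problem

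$$
z^*=\min\{f(x):\ g(x)\le 0,\ x\in X\},\tag{P}
$$

where $g=(g_1,\dots,g_m)$. From any $l_0\le z^*$, BISA computes

$$
l_{k+1}=F(l_k),\qquad F(l)=\max_{u\ge0}\ \min\{f(x)+ug(x):\ f(x)\ge l,\ x\in X\}.
$$

By linear programming duality, for $l\le z^*$,

$$
F(l)=\min\{E_\mu f:\ \mu\text{ a distribution on }\{f\ge l\},\ E_\mu g\le0\}.\tag{1}
$$

Hence $l\le F(l)\le z^*$, and the sequence has a limit $l_\infty\le z^*$. Dropping the restriction $f\ge l$ from (1) gives the ordinary Lagrangean bound $z_D$.

Write $L(v)=\{x\in X:f(x)=v\}$. We call $v$ **blocking** if some distribution on $L(v)$ satisfies $Eg\le0$. The value $z^*$ is blocking. Assumption (A) of Bárcia and Coelho asks that $g(L(v))$ contain a nonpositive vector whenever its convex hull does. It therefore excludes blocking values below $z^*$. The following statement is implicit in their convergence proof.

**Theorem 1:** The limit $l_\infty$ is the smallest blocking value that is at least $l_0$.

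**Proof:** If $v$ is blocking and $l_k\le v$, then $l_{k+1}\le v$ by (1). It remains to show that $l_\infty$ is blocking.

Let $v$ be the smallest element of $f(X)$ with $v\ge l_\infty$. For large $k$, the sets $\{f\ge l_k\}$ and $\{f\ge v\}$ coincide. A minimizer $\mu$ in (1) then satisfies
$$
v\le E_\mu f=l_{k+1}\le l_\infty\le v .
$$
Thus $l_\infty=v$, and $\mu$ is concentrated on $L(v)$. ∎

Suppose now that (P) is **separable**:

$$
X=X_1\times\dots\times X_n,\qquad f(x)=\sum_i f_i(x_i),\qquad g_j(x)=\sum_i g_{ji}(x_i).
$$

Throughout, $W\ge2$ is an upper bound on $|f(X)|$, and
$$\lambda=\ln W .$$
For an index set $J$, put $X_J=\prod_{i\in J}X_i$ and $f_J=\sum_{i\in J}f_i$. Fixing the other variables shows that $f_J$ also takes at most $W$ values.

A **profile** $p=(p_1,\dots,p_n)$ consists of a probability distribution on each $X_i$. We write $f(p)$ and $g(p)$ for the corresponding expectations. The distance $d(p,q)$ is the sum over $i$ of the total variation distances between $p_i$ and $q_i$.

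A profile is **level** if it lists the marginals of a distribution concentrated on one level set. The same definition applies to $f_J$ on $X_J$. Level profiles on disjoint index sets combine into a level profile on their union, by taking independent samples.

The first step shows that conditioning on the cost has little effect on small groups of variables, once a few variables are set aside. The extremal choice in the proof is related to those used for spread families by Alweiss, Lovett, Wu and Zhang (2021), and for blockwise dense distributions by Göös et al. (2016).

**Theorem 2:** Let $f$ be separable, let $\pi$ be a product distribution on $X$, and let $t>0$. There is a set $J$ with
$$n-|J|\le \lambda/\ln(1+t)$$
and a distribution $\mu$ on one level set of $f_J$ with the following properties. Writing $\pi_J$ for the marginal of $\pi$ on $X_J$, we have $\mu\le W\pi_J$. Moreover,

$$
\mu(x_S=\xi)\le(1+t)^{|S|}\,\pi(x_S=\xi)\qquad(S\subseteq J,\ \xi\in X_S).\tag{2}
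$$

**Proof:** Put $M(J)=\max_v\pi(f_J=v)$, so that $1/W\le M(J)\le1$. Choose $J$ to maximize $M(J)(1+t)^{|J|}$. Comparison with the full index set gives $(1+t)^{|J|}\ge(1+t)^n/W$, which is the bound on $n-|J|$.

Let $v$ attain $M(J)$, and let $\mu$ be $\pi_J$ conditioned on $f_J=v$. Then $\mu\le W\pi_J$. By independence,

$$
\mu(x_S=\xi)=\pi(x_S=\xi)\,\frac{\pi\big(f_{J\setminus S}=v-f_S(\xi)\big)}{M(J)}\le\pi(x_S=\xi)\,\frac{M(J\setminus S)}{M(J)} .
$$

The last ratio is at most $(1+t)^{|S|}$ by the choice of $J$. ∎

The variables set aside can be treated again in the same way. We can also prescribe the direction of the error.

**Theorem 3:** Let $f$ be separable. For every profile $p$ and every $o\in X$, there is a level profile $q$ such that $q_i(a)\le p_i(a)$ whenever $a\ne o_i$, and

$$
d(p,q)\le D_1:=4\lambda\log_2(2+n/\lambda).
$$

**Proof:** We define $q$ in rounds. Suppose that $n'\ge4\lambda$ variables remain. Choose $t$ with $\ln(1+t)=2\lambda/n'$. This quantity is at most $1/2$, so $t\le3\lambda/n'$. Apply Theorem 2 to the remaining variables, with
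$$
\pi_i=\frac{p_i+t\,\delta_{o_i}}{1+t},
$$
where $\delta_{o_i}$ is the unit mass at $o_i$. The resulting set $J$ omits at most $n'/2$ of them.

For $i\in J$, let $q_i$ be the marginal of $\mu$. By (2), $q_i\le p_i+t\delta_{o_i}$. Thus mass is gained only at $o_i$, and the gain is at most $t$. The round contributes at most $n't\le3\lambda$ to $d(p,q)$.

When fewer than $4\lambda$ variables remain, give them $q_i=\delta_{o_i}$. This contributes at most $4\lambda$. The combined profile is level.

If $n<4\lambda$ there are no rounds, and the bound follows. Otherwise there are at most $\log_2(n/\lambda)-1$ rounds, and the total is at most $3\lambda\log_2(n/\lambda)+\lambda\le D_1$. ∎

To apply this result to (P), we must keep the approximating profile feasible. Call $\max\varphi-\min\varphi$ the *range* of a function $\varphi$. Either of the following conditions is enough.

**(M)** There is $o\in X$ such that $g_{ji}(o_i)\le g_{ji}(a)$ for all $i$, $j$ and $a\in X_i$.

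**(S)** Every $g_{ji}$ has range at most $1$, and some profile $p^\circ$ satisfies $g_j(p^\circ)\le-\alpha n$ for all $j$, where $\alpha>0$.

Condition (M) includes all packing and covering problems. Condition (S) is a Slater condition, and it allows coefficients of either sign.

**Theorem 4:** Let (P) be separable, with every $f_i$ of range at most $1$. Put $\bar l=\max(l_0,z_D)$. Then

$$
l_\infty\le\bar l+2D_1\quad\text{under (M)},\qquad\qquad l_\infty\le\bar l+2(1+1/\alpha)D_1\quad\text{under (S)}.
$$

**Proof:** The profiles with $g(p)\le0$ form a convex set, on which $f$ takes every value in $[z_D,z^*]$. Also $|f(p)-f(q)|\le d(p,q)\le n$ for all profiles $p,q$.

Set $H=D_1$ under (M), and $H=(1+1/\alpha)D_1$ under (S). We may suppose that $z^*>\bar l+2H$. Choose $p'$ with $g(p')\le0$ and $f(p')=\bar l+H$. By Theorem 1, it suffices to find a level profile $q$ with
$$
g(q)\le0,\qquad |f(q)-f(p')|\le H,
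$$
because $f(q)$ is then a blocking value in $[\bar l,\bar l+2H]$.

Under (M), apply Theorem 3 to $p'$ and $o$. Mass moves only to the points $o_i$, so $g(q)\le g(p')\le0$. The cost changes by at most $D_1$.

Under (S), put $\theta=D_1/(\alpha n)$. Since $2H<z^*-z_D\le n$, we have $\theta<1$. The profile $p=(1-\theta)p'+\theta p^\circ$ satisfies
$$
g_j(p)\le-D_1\ \text{ for all }j,\qquad |f(p)-f(p')|\le\theta n=D_1/\alpha .
$$
Any level profile within distance $D_1$ of $p$ has the required properties, and Theorem 3 supplies one. ∎

This yields a necessary condition for assumption (A).

**Theorem 5:** Under the hypotheses of Theorem 4, with either (M) or (S), suppose that $z^*-z_D\ge\gamma n$ for some $\gamma>0$. If (A) holds, then $|f(X)|\ge e^{\delta n}$. Here $\delta>0$ depends only on $\gamma$ under (M), and only on $\gamma$ and $\alpha$ under (S).

**Proof:** Take $W=|f(X)|$ and $l_0=z_D$. By Theorem 1, $l_\infty=z^*$. With $\rho=\lambda/n$, Theorem 4 gives
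$$
\gamma\le8\kappa\,\rho\log_2(2+1/\rho),
$$
where $\kappa=1$ under (M) and $\kappa=1+1/\alpha$ under (S). The right side tends to zero with $\rho$. ∎

Separability of the objective cannot be dropped from Theorem 4. Let $n=2k$, with $k$ a power of two, and write $x=(x',x'')\in\{0,1\}^k\times\{0,1\}^k$. Let $a_1,\dots,a_{2k}$ be the rows of a Hadamard matrix of order $k$ and their negatives. By Parseval's identity, each $x'$ has an index $j(x')$ with $a_{j(x')}(x'-\frac12\mathbf 1)\ge\sqrt k/2$. Define

$$
f(x)=\mathbf 1x''+\frac{j(x')}{2k+1},\qquad g_j(x)=a_j(x'-\tfrac12\mathbf 1)-\mathbf 1x''.
$$

Condition (S) holds with $\alpha=1/2$, one variable changes $f$ by at most $1$, and $|f(X)|\le n^2$. Taking $x'$ uniform and $x''=0$ shows that $z_D<1$.

On each level set, both $j(x')$ and $\mathbf 1x''$ are constant. Every blocking value is therefore at least $\sqrt k/2$. Started at $z_D$, BISA gains $\Omega(\sqrt n)$, whereas a separable objective with as many values would allow only $O(\log^2n)$.

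## 3. A DIMENSION-FREE BOUND FOR BINARY QUADRATIC CONSTRAINED PROBLEMS

We now take $X=B^n=\{0,1\}^n$ and $f(x)=cx$, with $c\in\mathbb R^n$. A profile is a point of $[0,1]^n$, the distance $d$ is the $\ell_1$ distance, and the level profiles form the set $\bigcup_v\operatorname{Conv}L(v)$. Our aim is to remove $n$ from the estimate of Theorem 3.

Each round of that proof paid $O(\lambda)$ to halve the number of remaining variables. A larger $t$ would leave far fewer variables, but it would create a larger deficit in the marginals. We shall repair this deficit by adding a small random set of constant cost.

We first construct the repair with repetitions allowed. For $a\in\mathbb Z_+^J$, write $|a|=\sum_i a_i$ and
$$(Z)_a=\prod_iZ_i(Z_i-1)\cdots(Z_i-a_i+1).$$

**Theorem 6:** Let $J\subseteq\{1,\dots,n\}$ and $r\in[0,t]^J$, where $t>0$ and $nt^2\le1$. There is a random vector $Z\in\mathbb Z_+^J$ such that $c_JZ$ is constant,
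$$
\|r-EZ\|_1\le\lambda+2,
$$
and

$$
E(Z)_a\le(2nt^2)^{|a|}\qquad(a\in\mathbb Z_+^J).\tag{3}
$$

**Proof:** Suppose that $\|r\|_1>\lambda+2$. Let $U$ have independent Poisson coordinates with means $r_i$. Then
$$
\Pr(U\in\{0,1\}^J)=\prod_i e^{-r_i}(1+r_i)\ge e^{-\sum_i r_i^2/2}\ge\tfrac12 .
$$
Binary vectors give at most $W$ costs. Hence a most probable value $v$ of $c_JU$ has probability $M\ge1/(2W)$.

Let $U'$ be $U$ conditioned on $c_JU=v$. The form of the Poisson probabilities gives

$$
E(U')_a=\frac{\Pr(c_JU=v-c_Ja)}{M}\prod_ir_i^{a_i}\le\prod_ir_i^{a_i}\le t^{|a|}.
$$

In particular $0\le EU'\le r$. Furthermore,
$$\Pr(U'=0)\le2We^{-\|r\|_1}<\tfrac12,$$
so $\|EU'\|_1\ge1/2$.

Replace $r$ by $r-EU'$, and repeat while the norm exceeds $\lambda+2$. The process stops after $k\le2nt$ steps, where $k=0$ is allowed. Let $Z$ be the sum of the $k$ conditioned vectors, sampled independently. Its cost is constant and its mean is as required. The multinomial identity for falling factorials gives $E(Z)_a\le(kt)^{|a|}$, which implies (3). ∎

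The repair must now be placed among the zero coordinates of the point being repaired. We use the inequality of Janson (1990) in the following form.

Let $x$ have independent binary coordinates, let $I_B$ be the indicator of $x_B=0$, and let $w=\sum_B\omega_BI_B$ with $\omega_B\ge0$. Then, for $\eta>0$,

$$
\Pr(w\le Ew-\eta)\le e^{-\eta^2/(2\Delta)},\qquad
\Delta=\sum_{B\cap B'\ne\emptyset}\omega_B\,\omega_{B'}\,E(I_BI_{B'}).\tag{4}
$$

The sum runs over ordered pairs, including equal ones. If $\Delta=0$, then $w$ is constant and the probability is zero. This weighted form follows from the usual one by repeating sets, scaling and passing to a limit. Rossman (2014) used the same inequality to find a member of a well spread family inside a random set. Here we must also control the distribution of the member selected.

**Theorem 7:** There is an absolute constant $n_0\ge3$ with the following property. Let $n\ge n_0$, $\lambda\le n^{0.01}$ and $p\in[0,\frac12]^n$. Then there are a set $J$ with $n-|J|\le n^{0.97}$ and a level profile $q$ on $J$ such that
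$$\|p_J-q\|_1\le\lambda+3 .$$

**Proof:** All asymptotic estimates in this proof are uniform in $c$ and $p$. Put
$$
t=n^{-0.95},\qquad s=2nt^2=2n^{-0.9},\qquad K=n^{0.2},\qquad\eta=n^{-0.25}.
$$

*The main sample.* Apply Theorem 2 to the product distribution $\pi$ with means $p_i/(1+t)$, obtaining $J$ and $\mu$. For large $n$,
$$n-|J|\le2\lambda/t\le n^{0.97}.$$
Let $q^0$ be the mean of $\mu$. Applying (2) to $x_i=1$ and to $x_i=0$ gives $p_i-t\le q_i^0\le p_i$. Thus $r=p_J-q^0$ belongs to $[0,t]^J$.

*The repair.* Take $Z$ from Theorem 6. By (3),
$$
\Pr(\max_iZ_i\ge2)\le ns^2/2,\qquad E\,2^{|Z|}\le e^{ns},\qquad E|Z|^2\le(ns)^2+ns .
$$
The middle estimate uses $2^{|Z|}=\sum_a(Z)_a/\prod_i a_i!$.

Let $G$ be the event that $Z$ is binary and $|Z|\le K$. Then
$$\Pr(G^c)\le ns^2/2+2^{-K}e^{ns}=O(n^{-0.8}).$$
Let $\nu$ be the law of $Z$ given $G$, regarded as the law of a set $B\subseteq J$. All sets in its support have the same cost. For large $n$, (3) gives

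$$
\nu(B\supseteq S)\le2s^{|S|}.\tag{5}
$$

By the Cauchy–Schwarz inequality,

$$
\|E_\nu\mathbf 1_B-EZ\|_1\le\sqrt{E|Z|^2\,\Pr(G^c)}+K\Pr(G^c)=o(1).\tag{6}
$$

*Room for the repair.* For $x\in\{0,1\}^J$, define
$$
w(x)=\sum_B\frac{\nu(B)\,I_B(x)}{\pi(x_B=0)} .
$$
Then $E_\pi w=1$. Since $\pi(x_i=0)\ge1/2$ for every $i$, the quantity in (4) satisfies

$$
\begin{aligned}
\Delta&\le\sum_{B\cap B'\ne\emptyset}\nu(B)\nu(B')\,2^{|B\cap B'|}
\le2\sum_{B,B'}\nu(B)\nu(B')\big(2^{|B\cap B'|}-1\big)\\
&=2\sum_{S\ne\emptyset}\nu(B\supseteq S)^2\le8\big((1+s^2)^n-1\big)=O(n^{-0.8}),
\end{aligned}
$$

where we used (5). Hence $\pi(w\le1-\eta)\le\exp(-\Omega(n^{0.3}))$. We also have $\mu\le W\pi_J$ and $W\le\exp(n^{0.01})$. For large $n$, therefore,
$$\mu(w\le1-\eta)\le n^{-2}.$$
Let $\mu'$ be $\mu$ conditioned on $w>1-\eta$. Its mean is within $\ell_1$ distance $1/n$ of $q^0$.

*The coupling.* Draw $x$ from $\mu'$. Given $x$, choose $B$ with probability
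$$
\frac{\nu(B)\,I_B(x)}{\pi(x_B=0)\,w(x)} .
$$
These probabilities sum to one. The vector $x+\mathbf 1_B$ is binary and has constant cost, so its mean $q$ is a level profile on $J$.

Let $\nu'$ be the resulting law of $B$. By (2) and $|B|\le K$,

$$
\nu'(B)\le\frac{\nu(B)}{(1-\eta)(1-n^{-2})}\cdot\frac{\mu(x_B=0)}{\pi(x_B=0)}
\le\frac{(1+t)^K\,\nu(B)}{(1-\eta)(1-n^{-2})}=(1+O(\eta))\,\nu(B).
$$

Both $\nu$ and $\nu'$ are probability distributions, so their total variation distance is $O(\eta)$. Their means consequently differ by $O(K\eta)=o(1)$ in $\ell_1$.

Together with (6), this gives $\|q-q^0-EZ\|_1=o(1)$. Thus
$$
\|p_J-q\|_1\le\|r-EZ\|_1+o(1)\le\lambda+3
$$
for large $n$. ∎

We can now prove the main result.

**Theorem 8:** There is an absolute constant $C$ with the following property. Let $c\in\mathbb R^n$, and suppose that $cx$ takes at most $W$ values on $B^n$, where $W\ge2$. For every $p\in[0,1]^n$ there are a value $v$ and a point $q\in\operatorname{Conv}\{x\in B^n:cx=v\}$ such that

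$$
\|p-q\|_1\le D_2:=C\,\ln W\,\ln(2+\ln W).
$$

For $W=2^k$, no bound below $\frac12\log_2W$ is possible.

**Proof:** A variable with $c_i=0$ can be given any marginal without affecting the cost, so we discard such variables. Complementing a variable changes the sign of its coefficient and preserves distances and the number of values. If all coefficients are made positive, their $n+1$ partial sums are distinct. Hence we may assume $1\le n<W$, so that $\ln n\le\lambda$.

Now complement variables so that $p\le\frac12\mathbf 1$. Put $n_1=\max(n_0,\lambda^{100})$. While more than $n_1$ variables remain, apply Theorem 7 to them and remove the set $J$.

Each round contributes at most $\lambda+3$ to the distance. It also multiplies the logarithm of the number of remaining variables by at most $0.97$. That logarithm starts at no more than $\lambda$ and exceeds $1$ before every round. There are therefore $O(\ln(2+\lambda))$ rounds.

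Apply Theorem 3 to the variables that remain. They contribute at most
$$4\lambda\log_2(2+n_1/\lambda)=O(\lambda\ln(2+\lambda)),$$
since $\lambda\ge\ln2$. Combining the level profiles from all the rounds gives $q$.

For the last assertion, take $n=k$ and $c_i=2^{i}$. Every level set is a single vertex, at distance $k/2$ from the centre of the cube. ∎

Theorem 8 also applies to systems of equations. Let $T$ be an integer $m\times n$ matrix with entries of absolute value at most $N$, where $N\ge1$. Combine its rows with rationally independent multipliers, and take $W=(nN+1)^m$. Every point of the cube is then within $D_2$ of $\operatorname{Conv}\{x\in B^n:Tx=b\}$ for some $b$.

The freedom to choose $b$ matters. For even $N$, the equation $Nx_0+x_1+\dots+x_N=N/2$ has the fractional solution $(\frac12,0,\dots,0)$. That point is more than $N/2$ away from the convex hull of the binary solutions.

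We return to BISA, and consider a feasible problem

$$
z^*=\min\{cx:\ x\in B^n\cap Y\},\qquad Y=\{y\in[0,1]^n:\ h_j(y)\le0,\ j=1,\dots,m\},
$$

where the $h_j$ are continuous and convex. The quadratic problem of Bárcia and Coelho is the case in which $Y$ is given by $Ay\le b$ and $dy+yQy\le\beta$, with $Q$ positive semidefinite. Their variable splitting iteration is

$$
l_{k+1}=\sup_u\ \min\{cx+u(x-y):\ x\in B^n,\ cx\ge l_k,\ y\in Y\}.
$$

By the minimax theorem,

$$
l_{k+1}=\min\big\{cy:\ y\in Y\cap\operatorname{Conv}\{x\in B^n:cx\ge l_k\}\big\}.\tag{7}
$$

The proof of Theorem 1 applies with (7) in place of (1). A value $v$ is now blocking when $\operatorname{Conv}L(v)$ meets $Y$. Let $z_R=\min_{y\in Y}cy$ be the continuous bound.

**Theorem 9:** Suppose that $\|c\|_\infty\le1$, and that every $h_j$ is convex and satisfies $|h_j(y)-h_j(y')|\le\|y-y'\|_1$ on the cube. Suppose also that some $y^\circ\in[0,1]^n$ has $h_j(y^\circ)\le-\alpha n$ for all $j$, where $\alpha>0$. Then, from any $l_0\le z^*$, the sequence (7) satisfies

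$$
l_\infty\le\max(l_0,z_R)+2(1+1/\alpha)\min(D_1,D_2).
$$

**Proof:** Put $D=\min(D_1,D_2)$, $H=(1+1/\alpha)D$ and $\bar l=\max(l_0,z_R)$. We may suppose that $z^*>\bar l+2H$. Since $z^*-z_R\le n$, we then have $\theta=D/(\alpha n)<1$.

Choose $p'\in Y$ with $cp'=\bar l+H$, and put $p=(1-\theta)p'+\theta y^\circ$. By convexity, $h_j(p)\le-D$ for all $j$. Also $|cp-cp'|\le D/\alpha$.

Theorem 3 or Theorem 8 gives a level profile $q$ with $\|p-q\|_1\le D$. Then $q\in Y$ and $|cq-cp'|\le H$. Hence $cq$ is a blocking value in $[\bar l,\bar l+2H]$. ∎

A single quadratic constraint shows that this estimate is sharp up to the factor $\log\log W$.

**Theorem 10:** Let $k$ be a positive multiple of $4$, and let $n\ge2k$. There is a problem with one convex quadratic constraint that satisfies the hypotheses of Theorem 9 with $\alpha=1/2$ and has $W=2^k(n-k+1)$ objective values. From $l_0=z_R$, its sequence satisfies
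$$
l_\infty-z_R\ge\tfrac14\log_2(W/n)-\tfrac12 .
$$

**Proof:** Take

$$
cx=\sum_{i\le k}2^{-i}x_i+\sum_{i>k}x_i,\qquad h(y)=\sum_{i\le k}\big(y_i-\tfrac12\big)^2-\sum_{i>k}y_i .
$$

The partial derivatives of $h$ have absolute value at most $1$ on the cube. Set the first $k$ coordinates equal to $1/2$. If the others equal $1$, then $h\le-n/2$. If they equal $0$, the point lies in $Y$, which shows that $z_R<1/2$.

A binary point is feasible exactly when $\sum_{i>k}x_i\ge k/4$. Thus $z^*=k/4$.

The value of $cx$ determines $x_1,\dots,x_k$ and $\sum_{i>k}x_i$. This gives the stated $W$. It also shows that $h$ is constant on the convex hull of each level set, so no value below $z^*$ is blocking. Hence $l_\infty=k/4\ge\frac14\log_2(W/n)$. ∎

For problems satisfying the hypotheses of Theorem 9 with a fixed $\alpha$, we obtain the following conclusions.

(i) If the costs are proportional to integers of size polynomial in $n$, the whole sequence improves $\max(l_0,z_R)$ by $O(\log n\log\log n)$ times the largest absolute cost.

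(ii) Blocking values meet every closed subinterval of $[z_R,z^*]$ of length $2(1+1/\alpha)D_2$. Restarting just above one of them therefore gains at most this much again.

(iii) Closing a gap $\Gamma=z^*-z_R$ requires $\exp\big(\Omega(\Gamma/\ln(2+\Gamma))\big)$ objective values. A gap of order $n$ requires $e^{\Omega(n)}$ values, by the argument of Theorem 5. Integer costs must then include a coefficient with $\Omega(n)$ bits.

## 4. CONCLUSIONS

Under the stated monotonicity or slack conditions, the progress of a bound improving sequence is limited by the number of objective values, however many iterations are performed. When the gap is of order $n$, every perturbation that keeps the objective separable and secures assumption (A) must create exponentially many values. This removes the guarantee of small dynamic programming tables, although particular knapsacks with large coefficients may still be easy.

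Two questions remain open. We do not know whether the factor $\log\log W$ can be removed from Theorem 8. Nor do we know whether its dimension-free bound can be achieved with the one-sided error of Theorem 3, which would extend that bound to binary packing and covering problems without a slack condition.

## 5. REFERENCES

Alweiss, R., Lovett, S., Wu, K. and Zhang, J. (2021), "Improved bounds for the sunflower lemma", *Annals of Mathematics* 194, 795–815.

Aubin, J.-P. and Ekeland, I. (1976), "Estimates of the duality gap in nonconvex optimization", *Mathematics of Operations Research* 1, 225–245.

Bárcia, P. (1985), "The bound improving sequence algorithm", *Operations Research Letters* 4, 27–30.

Bárcia, P. and Coelho, J.D. (1987), "Constructive dual methods for nonlinear discrete programming problems", Working Paper 67, Faculdade de Economia, Universidade Nova de Lisboa.

Bucić, M., He, F. and Lee, H. (2026), "Proof of the Erdős–Szemerédi sunflower conjecture", arXiv:2610.26686.

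Erdős, P. and Sárközy, A. (1992), "Arithmetic progressions in subset sums", *Discrete Mathematics* 102, 249–264.

Göös, M., Lovett, S., Meka, R., Watson, T. and Zuckerman, D. (2016), "Rectangles are nonnegative juntas", *SIAM Journal on Computing* 45, 1835–1869.

Janson, S. (1990), "Poisson approximation for large deviations", *Random Structures and Algorithms* 1, 221–229.

Rossman, B. (2014), "The monotone complexity of $k$-clique on random graphs", *SIAM Journal on Computing* 43, 256–279.

Wang, R. (2015), "Current open questions in complete mixability", *Probability Surveys* 12, 13–32; arXiv:1411.6190.
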